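\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\lev}{\operatorname{lev}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Level set methods without uniqueness or nondegeneracy]{Superlinear level set methods for saddle points without uniqueness or nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

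\begin{abstract}
A slice of a function is the intersection of one of its upper level sets with an affine subspace. Pang used slices of least diameter to find nondegenerate saddle points in $\R^n$, and proved superlinear convergence when each diameter is attained by only one pair of points. We remove this hypothesis by a rule for breaking ties, obtain the sharp order of convergence, and determine exactly the Hessians for which ties may be broken arbitrarily. With a different update of the level, we prove superlinear convergence to the critical value in Hilbert space, at arbitrarily degenerate local minimax points and at a class of nonsmooth saddle points.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $f$ be a real function on a Hilbert space $X$. At a \emph{critical point} of $f$ the gradient vanishes, and the value of $f$ there is a \emph{critical value}. The \emph{Morse index} of the point is the largest dimension of a subspace on which the Hessian is negative definite, and the point is \emph{nondegenerate} if the Hessian is invertible. This paper concerns the speed with which level set methods find critical points of a given Morse index $m\geq1$.

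Many numerical methods for saddle points descend from the mountain pass theorem \cite{AR73}, among them those of Choi and McKenna \cite{CM93} and of Li and Zhou \cite{LZ01}. For $m=1$, Lewis and Pang \cite{LP11} obtained a superlinearly convergent method by following the closest points of two components of a level set. Brereton and Pang \cite{BP12} later measured the gap between the components in a fixed direction.

For general $m$, Pang \cite{P10} minimizes the diameter of $S\cap\{f\geq l\}$ over $m$-dimensional affine subspaces $S$, and uses a pair of points attaining this diameter to raise the level $l$. His main result \cite[Theorem 7.10]{P10} is local superlinear convergence when $f:\R^n\to\R$ is $\mathcal C^2$, the critical point is nondegenerate, and the pair is unique at every iteration. The proof also takes the eigenvalues of the Hessian to be distinct. Uniqueness already fails for $x_1^2-x_2^2-x_3^2$, and Pang asks whether it can be dispensed with and, if not, how the algorithm should respond \cite[Section 8]{P10}.

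Other methods are now known to converge quadratically at nondegenerate saddle points of sufficiently smooth functions; see Gao, Leng and Zhou \cite{GLZ15} and Du and Shi \cite{DS26}. For degenerate saddle points, Luo, Yin, Zhang and Zhang \cite{LYZZ26} prove linear convergence of high-index saddle dynamics under the Morse--Bott condition. Superlinear methods also exist for structured singular equations, such as polynomial systems of corank one \cite{KKZ26}.

We improve Pang's theorem in two ways. First, we answer his question (Sections \ref{sec:slices} to \ref{sec:proof}). If ties between pairs $(x,y)$ are broken by minimizing $|\nabla f(x)-\nabla f(y)|$, then his algorithm converges superlinearly at every nondegenerate critical point. The levels converge with order $1+\alpha$ when the Hessian is $\alpha$-H\"older at that point, and this order is sharp. Convergence is guaranteed under arbitrary tie-breaking if and only if the spread of the negative eigenvalues is smaller than the least positive eigenvalue. These statements are Theorem \ref{thm:main} and Examples \ref{exa:fail} and \ref{exa:order}.

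Second, we remove nondegeneracy and finite dimensionality (Section \ref{sec:degenerate}). This forces a change in the update of the level. The new algorithm solves Pang's subproblem inexactly, at no more than two levels per iteration on average. Theorem \ref{thm:degenerate} shows that its levels converge superlinearly at every local minimax point of Morse index $m$, with no condition on the kernel of the Hessian, the critical set or the growth of $f$. The minimax condition is necessary. The theorem also covers saddle points at which $f$ is not differentiable.

As in \cite{LP11,P10}, our rates count solutions of subproblems. They are not bounds on the number of evaluations of $f$.

\section*{Notation}
\begin{description}
\item[$\lev_{\geq l}f$] The set $\{x\mid f(x)\geq l\}$, and likewise for $\lev_{\leq l}f$.
\item[$\B(x,r)$] The closed ball about $x$ of radius $r$. We put $\B(r)=\B(\zero,r)$.
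\item[$\lin(S)$] The linear subspace parallel to the affine subspace $S$.
\item[$A\leq\gamma$ on $V$] This means $\ip{Aw}{w}\leq\gamma|w|^2$ for all $w\in V$, and likewise for $\geq$.
\item[$P$, $Q$] The orthogonal projections onto a subspace $E$ and onto $F=E^\perp$.
\end{description}
A sequence $\alpha_i$ tends to zero \emph{Q-superlinearly} if $|\alpha_{i+1}|=o(|\alpha_i|)$, and \emph{R-superlinearly} if it is dominated by such a sequence. The critical point is always $\zero$, and $f(\zero)=0$. The algorithms make no use of this normalization.

\section{Algorithms for critical points}\label{sec:alg}

Let $U'\subset U$ be bounded open sets, and let $\mathcal S$ be the family of $m$-dimensional affine subspaces that meet $U'$. Define the \emph{slice} $\Sigma(S,l)$ and the least diameter $D(l)$ by
\begin{equation}\label{eq:sub}
\Sigma(S,l)=S\cap U\cap\lev_{\geq l}f,\qquad D(l)=\inf_{S\in\mathcal S}\diam\Sigma(S,l),
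\end{equation}
where $\diam\emptyset=0$. In \cite{P10} the subspaces are only required to meet $U$. Read literally, this admits subspaces that graze $U$ where $f<l$ and have empty slices, whereas the analysis there concerns subspaces passing near the critical point. The set $U'$ makes this explicit. Lemma \ref{lem:slices} shows that in the nondegenerate case the constraint is inactive at the minimizers.

\begin{defn}
(Optimal triples) A pair of points of a slice is \emph{diametral} if it attains the diameter. For $\eta\geq0$, the triple $(S,x,y)$ is \emph{$\eta$-optimal} at level $l$ if $S\in\mathcal S$, $x,y\in\Sigma(S,l)$ and
\[
(1-\eta)D(l)\leq|x-y|\leq\diam\Sigma(S,l)\leq(1+\eta)D(l).
\]
Its \emph{midpoint} is $z=\frac12(x+y)$. A $0$-optimal triple is an \emph{optimizing triple}.
\end{defn}

If $D(l)>0$, then $\eta$-optimal triples exist for every $\eta>0$.

\begin{defn}
(Small neighborhoods) A statement holds \emph{for small neighborhoods} if there are $R,\kappa_0>0$ such that it holds whenever, for some $r>0$,
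\[
\zero\in U'\subset\B(\kappa_0r)\quad\text{and}\quad\B(r)\subset U\subset\B(R).
\]
\end{defn}

The following method combines Algorithms 6.5 and 6.6 of \cite{P10}.

\begin{algorithm}\label{alg:pang}
(Pang's local method) Start from a lower bound $l_0$ on the critical value. For $i=0,1,\dots$:
\begin{enumerate}
\item Find an optimizing triple $(S_i,x_i,y_i)$ at level $l_i$, with midpoint $z_i$. Stop if $x_i=y_i$.
\item Put $X_1=\R(x_i-y_i)$. For $j=2,\dots,m$, let $p_j$ be a point of $(z_i+X_{j-1}^\perp)\cap\lev_{\leq l_i}f$ nearest to $z_i$, and put $X_j=X_{j-1}+\R(p_j-z_i)$. Let $W_i=X_m^\perp$.
\item Let $l_{i+1}$ be the infimum of $f$ on $(z_i+W_i)\cap U$.
\end{enumerate}
\end{algorithm}

\begin{defn}
(Gradient rule) An optimizing triple $(S,x,y)$ obeys the \emph{gradient rule} if $(x,y)$ minimizes $|\nabla f(x)-\nabla f(y)|$ among the diametral pairs of $\Sigma(S,l)$.
\end{defn}

The rule does not restrict the choice of the optimal subspace $S$. It holds automatically if the diametral pair is unique, as is assumed in \cite{P10}.

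Our second method needs neither step 2 nor step 3. Put $\theta_k=2^{-2^k}$, so that $\theta_0=\frac12$ and $\theta_{k+1}=\theta_k^2$.

\begin{algorithm}\label{alg:mid}
(Midpoint method) Start from $l_0$ with $D(l_0)>0$, tolerances $\eta_i>0$, and $k_{-1}=0$. For $i=0,1,\dots$:
\begin{enumerate}
\item Find an $\eta_i$-optimal triple at level $l_i$, with midpoint $z_i$.
\item For $k=k_{i-1}+1,k_{i-1},\dots,0$ in turn, put $t=(1-\theta_k)f(z_i)+\theta_kl_i$. At the first $k$ for which $D(t)>0$, set $k_i=k$ and $l_{i+1}=t$.
\end{enumerate}
\end{algorithm}

Testing whether $D(t)$ vanishes is the basis of the bisection method in \cite[Algorithm 2.3]{P10}. Raising the level to the value at the midpoint is suggested for $m=1$ in \cite[Algorithm 3.1]{BP12}. The adjustment of $k$, and the way we count the trials, follow the familiar backtracking scheme used for instance in \cite{Nes13}.

\section{Slices of nearly least diameter}\label{sec:slices}

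In this section we locate the nearly optimal slices. No derivatives are needed, so we work under a hypothesis that will also serve in Section \ref{sec:degenerate}.

\begin{assumption}\label{ass:hom}
(Homogeneous model) We have $f(x)=h(x)+o(|x|^p)$ as $x\to\zero$, where $p>0$ and, for some $m$-dimensional subspace $E$ of the Hilbert space $X$:
\begin{enumerate}
\item $h$ is uniformly continuous on bounded sets, and $h(tx)=|t|^ph(x)$ for all $t\in\R$;
\item $h<0$ on $E\setminus\{\zero\}$;
\item for each $\epsilon>0$ there is $\gamma>0$ such that $h(x)\geq h(Px)+\gamma$ whenever $|x|=1$ and $|Qx|\geq\epsilon$.
\end{enumerate}
\end{assumption}

This holds at a nondegenerate critical point of Morse index $m$, with $h$ the quadratic part of $f$ and $E$ the negative spectral subspace of the Hessian. Other examples are $h(u,v)=|u|^4-|v|^4$ and $h(u,v)=\|u\|_1-\|v\|_\infty$ on $\R^{n-m}\times\R^m$. The remainder need not be continuous.

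Note that $h(x)\geq h(Px)$ for all $x$. Let $-a<0$ be the maximum of $h$ on the unit sphere of $E$, attained at $e$. By (1) and (3), $h$ has a positive lower bound on the unit vectors sufficiently near $F$. Hence there are $\kappa\in(0,1)$ and $R>0$ such that, for $|x|\leq R$,
\begin{equation}\label{eq:cone}
f(x)\geq0\ \text{ if }|Px|\leq\kappa|x|,\qquad f(x)\leq-\tfrac a2|x|^p\ \text{ if }x\in E.
\end{equation}
We fix small neighborhoods with this $R$ and with $\kappa_0=\kappa/2$.

\begin{lem}\label{lem:local}
(Localization) Let $l\leq0$ and $S\in\mathcal S$, and suppose $\Delta=\diam\Sigma(S,l)$ is less than $r/4$. Then $\Sigma(S,l)\subset\B(3\Delta/\kappa)$, and
\begin{equation}\label{eq:graph}
S=\{c+v+Lv\mid v\in E\}
\end{equation}
for some $c\in F\cap\Sigma(S,l)$ and some linear map $L:E\to F$.
\end{lem}

\begin{proof}
The convex set $Z=\{x\in S\mid|Px|\leq\kappa r/2\}$ contains a point of $U'$, whose norm is less than $r/2$. By \eqref{eq:cone}, every point of $Z$ with norm in $[r/2,r]$ lies in the slice. Since $\Delta<r/4$, it follows that $Z\subset\B(3r/4)$. In particular $\lin(S)\cap F=\{\zero\}$, which gives \eqref{eq:graph} with $c\in F\cap Z$.

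If $w\in\lin(S)$ and $|w|\leq\kappa|c|/3$, then $|c+w|\leq r$ and $|P(c+w)|\leq\kappa|c+w|$, so $c+w$ lies in the slice. Thus the slice contains $c$, and $\Delta\geq2\kappa|c|/3$. Each of its points has norm at most $|c|+\Delta\leq3\Delta/\kappa$.
\end{proof}

We now rescale. For $l<0$ put
\[
\rho=(|l|/a)^{1/p},\qquad g(x)=\rho^{-p}f(\rho x).
\]
In \emph{rescaled coordinates} all points, sets and distances are divided by $\rho$, the function is $g$, and the level is $-a$. We then write $\Sigma(S)$ and $D$ for the objects in \eqref{eq:sub}. As $l\nearrow0$, the function $g$ tends to $h$ uniformly on bounded sets, and the rescaled $U'$ eventually contains any given bounded set. Limits below are taken along an arbitrary sequence of negative levels tending to $0$, whose index we suppress.

\begin{lem}\label{lem:slices}
(Nearly optimal slices are centered) In rescaled coordinates, $D\to2$. If $S\in\mathcal S$ and $\limsup\diam\Sigma(S)\leq2$, then in \eqref{eq:graph} the maps $L$ are bounded, $c\to\zero$, and $\Sigma(S)\subset\B(1+o(1))$. If moreover $x,y\in\Sigma(S)$ and $|x-y|\to2$, then $x+y\to\zero$.
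\end{lem}

\begin{proof}
The slices $\Sigma(E)$ are uniformly bounded by \eqref{eq:cone}, so their points satisfy $-a\leq-a|x|^p+o(1)$. Hence $\limsup D\leq2$.

Let $S$ be as stated. By Lemma \ref{lem:local}, eventually $c\in\Sigma(S)\subset\B(M)$ for a constant $M$. Fix $v\in E$ with $h(v)>-a$. On the segment from $c$ to $c+v+Lv$ we have $h\geq h(v)$. So eventually all points of the segment in $\B(M+1)$ belong to $\Sigma(S)$, and hence to $\B(M)$. The segment therefore cannot leave $\B(M)$, and
\begin{equation}\label{eq:lift}
c+v+Lv\in\Sigma(S)\quad\text{eventually}.
\end{equation}
Applying this to a basis of short vectors shows that $L$ is bounded. Applying it to $v=\pm(1-\sigma)e$, $0<\sigma<1$, shows that $\diam\Sigma(S)\to2$. Since $S$ can be chosen with $\diam\Sigma(S)\leq D+o(1)$, we get $D\to2$.

Suppose $|c|\geq\epsilon>0$ along a subsequence. One of $c\pm Le$ has norm at least $\epsilon$. After passing to a further subsequence and changing the sign of $e$, we may assume it is $c+Le$. Condition (3) gives $h(c+e+Le)\geq-a+\gamma$ for a fixed $\gamma>0$. By uniform continuity there is a fixed $\sigma\in(0,1)$ such that eventually $c+(1+2\sigma)(e+Le)\in\Sigma(S)$. By \eqref{eq:lift}, also $c-(1-\sigma)(e+Le)\in\Sigma(S)$. These points are at least $2+\sigma$ apart, a contradiction. So $c\to\zero$.

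Next take any $x\in\Sigma(S)$ and fix $t\in(0,1)$. The points $c\pm t(x-c)$ lie in $S$, and at both of them
\[
g=t^ph(x)+o(1)\geq-t^pa+o(1).
\]
They eventually lie in $\Sigma(S)$, so $2t\limsup|x|\leq2$. Letting $t\nearrow1$ gives $\Sigma(S)\subset\B(1+o(1))$. The last assertion follows from $|x+y|^2=2|x|^2+2|y|^2-|x-y|^2$.
\end{proof}

\section{Optimality conditions without uniqueness}\label{sec:opt}

Uniqueness is used in \cite[Theorem 4.5]{P10} to show that the gradients at the two ends of a diametral pair are opposite. This can be false when there are ties \cite[Example 4.7]{P10}. We obtain two substitutes, one by translating $S$ and one by flattening it toward $E$. Throughout this section and the next we assume the following.

\begin{assumption}\label{ass:smooth}
(Nondegenerate critical point) The function $f:\R^n\to\R$ is $\mathcal C^2$ near $\zero$, $\nabla f(\zero)=\zero$, and $A=\nabla^2f(\zero)$ is invertible with $m\geq1$ negative eigenvalues, counted with multiplicity.
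\end{assumption}

Let $-\bar\mu\leq-\mu$ be the least and the greatest negative eigenvalue of $A$. Let $\lambda$ be the least positive eigenvalue, with $\lambda=\infty$ if $m=n$. Put
\[
\omega(t)=\sup_{|x|\leq t}\|\nabla^2f(x)-A\|,\qquad\Lambda=\|A\|+\mu.
\]
Section \ref{sec:slices} applies with $h(x)=\frac12\ip{Ax}{x}$, $p=2$ and $a=\mu/2$. We reduce $R$ so that $\omega(R)\leq\mu/4$, and work in rescaled coordinates for the rest of this section. With $\delta=4\omega(4\rho)$, which tends to $0$, we have
\begin{equation}\label{eq:delta}
|\nabla g(x)-Ax|\leq\delta\quad\text{for }x\in\B(4).
\end{equation}

Call an $m$-dimensional affine subspace $S$ \emph{regular} if $A\leq-\mu/2$ on $\lin(S)$ and $S$ contains a point $s\in\B(\epsilon_0)$. For such $S$ we have $\nabla^2g\leq-\mu/4$ on $\lin(S)$ throughout $\B(R/\rho)$, and so
\[
g(s+w)\leq\tfrac12\Lambda\epsilon_0^2+\Lambda\epsilon_0|w|-\tfrac\mu8|w|^2\quad\text{for }s+w\in S\cap\B(R/\rho).
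\]
Fix $\epsilon_0\in(0,\frac12]$ so small that the right side is less than $-a$ when $|w|\geq\frac52$. Then for $l$ near $0$, every regular $S$ belongs to $\mathcal S$, the function $g$ is strictly concave on $S\cap\B(4)$, and $\Sigma(S)$ is a compact convex subset of $\B(3)$.

We shall use the following consequence of prolonging a segment:
\begin{equation}\label{eq:prolong}
x,y\in\Sigma(S)\text{ and }g(x)>-a\quad\Longrightarrow\quad|x-y|<\diam\Sigma(S).
\end{equation}

\begin{lem}\label{lem:exist}
(Existence of optimizers) For $l$ near $0$, the infimum $D$ is attained. Every minimizer $S$ is regular, as are all subspaces sufficiently close to it, and $S$ has a diametral pair obeying the gradient rule.
\end{lem}

\begin{proof}
Let $S$ be as in Lemma \ref{lem:slices}. Then $A\leq-\mu+o(1)$ on $\lin(S)$. Otherwise, along a subsequence, there would be unit vectors $w\in\lin(S)$ and a fixed $t>1$ with $c+tw\in\Sigma(S)$, contrary to that lemma. Also $c\to\zero$. Consequently there is $\epsilon_1>0$ such that, for $l$ near $0$, every $S\in\mathcal S$ with $\diam\Sigma(S)\leq2+\epsilon_1$ lies in the interior of the set of regular subspaces.

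The regular subspaces form a compact set. The slice of a regular $S$ has more than one point, because $D>0$. By strict concavity, the points with $g>-a$ are dense in it. If $S'\to S$, each such point is a limit of points of $\Sigma(S')$. So the diameter is lower semicontinuous on the regular subspaces, and attains its minimum. Finally, the diametral pairs of a compact slice form a nonempty compact set, so the gradient rule can be met.
\end{proof}

For an optimizing triple $(S,x,y)$ with midpoint $z$, write $d=(x-y)/|x-y|$. By \eqref{eq:prolong}, $g(x)=g(y)=-a$. Together with Lemma \ref{lem:slices}, this gives
\begin{equation}\label{eq:d}
x-d\to\zero,\qquad y+d\to\zero,\qquad\ip{Ad}{d}\to-\mu.
\end{equation}

\begin{prop}\label{prop:mid}
(Position of the midpoint) There is a constant $C$, depending only on $A$, such that for $l$ near $0$ every optimizing triple satisfies $|z|\leq C\delta$.
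\end{prop}

\begin{proof}
Put $V=\lin(S)$, and let $b$ be the maximizer of $h$ on $S$, so that $Ab\perp V$. Write the point $c\in F$ of \eqref{eq:graph} as $c=b+w$ with $w\in V$. Then $\frac\mu2|w|^2\leq-\ip{Aw}{w}=-\ip{Ac}{w}$, so $w$ and $b$ tend to $\zero$. With $\gamma=\frac18\min\{\lambda,\mu\}$ we also have
\[
h(b)=h(c)-h(w)\geq2\gamma(|c|^2+|w|^2)\geq\gamma|b|^2.
\]
The subspace $V$ is itself regular. For $v\in\Sigma(V)$, \eqref{eq:delta} gives
\[
g(b+v)-g(v)\geq h(b)-\delta|b|\geq\gamma|b|^2-\delta|b|.
\]
If $|b|>\delta/\gamma$, translate a diametral pair of $\Sigma(V)$ by $b$. Then \eqref{eq:prolong} yields $\diam\Sigma(V)<\diam\Sigma(S)$, contradicting optimality. Hence $|b|\leq\delta/\gamma$.

Let $\Pi$ be the orthogonal projection onto $V$. The point $x$ maximizes the distance from $y$ in $\Sigma(S)$. By the Lagrange multiplier rule, $\Pi\nabla g(x)$ is a multiple of $d$, and the same holds for $\Pi\nabla g(y)$. Adding the two and using \eqref{eq:delta}, we get $|\ip{Az}{v}|\leq\delta|v|$ for $v\in V\cap d^\perp$. Since $g(x)=g(y)$ and $h(x)-h(y)=\ip{Az}{x-y}$, we also get $|\ip{Az}{d}|\leq\delta$. Thus $|\Pi Az|\leq2\delta$, and
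\[
\tfrac\mu2|z-b|^2\leq-\ip{A(z-b)}{z-b}=-\ip{Az}{z-b}\leq2\delta|z-b|.
\]
So $|z|\leq(1/\gamma+4/\mu)\delta$.
\end{proof}

Ties therefore do not harm the midpoint. They can harm the direction $d$, and the gradient rule prevents this.

\begin{prop}\label{prop:rule}
(The gradient rule finds an eigenvector) For optimizing triples obeying the gradient rule, $(A+\mu I)d\to\zero$.
\end{prop}

\begin{proof}
\textbf{Step 1: Every optimal slice has a diametral pair $(x',y')$ with $\min\{|Qx'|,|Qy'|\}\leq\delta/\lambda$.}

This is trivial if $m=n$. Otherwise fix $l$ near $0$ and a minimizer $S$, and put $T_t=I-tQ$. For small $t>0$ the subspace $T_tS$ is regular. Choose $x_t,y_t\in S$ so that $(T_tx_t,T_ty_t)$ is a diametral pair of $\Sigma(T_tS)$. Then
\begin{equation}\label{eq:flat}
|x_t-y_t|\geq|T_tx_t-T_ty_t|\geq D=\diam\Sigma(S).
\end{equation}
Along some sequence $t\searrow0$ the pairs $(x_t,y_t)$ converge, and the limit $(x',y')$ is a diametral pair of $\Sigma(S)$.

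Suppose both $|Qx'|$ and $|Qy'|$ exceed $\delta/\lambda$. Then
\[
\ip{\nabla g(x')}{Qx'}\geq\lambda|Qx'|^2-\delta|Qx'|>0.
\]
By the mean value theorem, $g(x_t)>g(T_tx_t)\geq-a$ for small $t$ in the sequence. Likewise $g(y_t)>-a$. Now \eqref{eq:prolong} contradicts \eqref{eq:flat}.

\textbf{Step 2: Comparison with this pair.}

Let $l\to0$, and let $d'$ be the direction of the pair from Step 1. By \eqref{eq:d}, $Qd'\to\zero$ and $\ip{(A+\mu I)d'}{d'}\to0$. Since $A+\mu I$ preserves $E$ and is negative semidefinite there, $(A+\mu I)d'\to\zero$. For arbitrary diametral pairs of the optimal slices, \eqref{eq:delta} and \eqref{eq:d} give
\[
\tfrac14|\nabla g(x)-\nabla g(y)|^2=|Ad|^2+o(1)=\mu^2+|(A+\mu I)d|^2+o(1).
\]
The gradient rule minimizes the left side. The pair it selects therefore satisfies $|(A+\mu I)d|^2\leq|(A+\mu I)d'|^2+o(1)$.
\end{proof}

\section{Proof of superlinear convergence without uniqueness}\label{sec:proof}

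We treat steps 2 and 3 of Algorithm \ref{alg:pang} in turn. The subspace $W$ built in step 2 need not approach $F$. It is enough that $A$ is uniformly positive on it.

\begin{lem}\label{lem:W}
(Positivity on the complement) Step 2 is well defined for $l$ near $0$. For each $\sigma>0$ there is $\beta>0$, depending only on $A$ and $\sigma$, such that if $\limsup\ip{A^{-1}d}{d}\leq-\sigma$, then eventually $A\geq\beta$ on $W$.
\end{lem}

\begin{proof}
We use rescaled coordinates, in which $z\to\zero$. For $j\leq m$ there is $v\in E\cap X_{j-1}^\perp$ with $|v|=2$, and $h(v)\leq-4a$. So eventually $p_j$ exists and $w_j=p_j-z$ satisfies $0<|w_j|\leq2$. This proves the first assertion. For the second we may assume $m<n$.

For a unit vector $u$ with $\ip{A^{-1}u}{u}\leq-\sigma$, let $A_u$ be the compression of $A$ to $u^\perp$. The vector $\xi=A^{-1}u$ satisfies $\ip{A\xi}{\xi}<0$ and $A\xi\perp u^\perp$. By Sylvester's law of inertia, $A_u$ has $m-1$ negative and $n-m$ positive eigenvalues. By compactness, its $m$th smallest eigenvalue has a lower bound $2\beta>0$ over all such $u$.

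Suppose the conclusion fails along a subsequence. We may assume that $d\to\bar d$ and $w_j\to\bar w_j$. These limits are mutually orthogonal, and nonzero because $h(\bar w_j)\leq-a$. So $X_j$ converges to the span $\bar X_j$ of $\bar d,\bar w_2,\dots,\bar w_j$.

If $w\in\bar X_{j-1}^\perp$ and $h(w)<-a$, then the projection $w'$ of $w$ onto $X_{j-1}^\perp$ eventually satisfies $g(z+w')<-a$. Hence $|\bar w_j|\leq|w|$. By homogeneity, $\bar w_j$ minimizes the Rayleigh quotient of $A$ on $\bar X_{j-1}^\perp$. Thus $\bar w_2,\dots,\bar w_m$ are eigenvectors of $A_{\bar d}$ for its $m-1$ smallest eigenvalues. So $A\geq2\beta$ on $\bar X_m^\perp$, which is the limit of $W$. This is a contradiction.
\end{proof}

From here on we use the original coordinates. The lower bound in the next lemma is a variant of \cite[Lemma 7.8]{P10}.

\begin{lem}\label{lem:level}
(The next level) Let $\beta>0$ and $\omega(R)\leq\beta/2$. For all $z$ sufficiently near $\zero$ and every $(n-m)$-dimensional subspace $W$ on which $A\geq\beta$,
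\[
-\Big(\frac\Lambda2+\frac{\Lambda^2}\beta\Big)|z|^2\leq\inf_{(z+W)\cap U}f\leq0.
\]
\end{lem}

\begin{proof}
For $w\in W$ with $z+w\in U$, Taylor's theorem gives
\[
f(z+w)\geq-\tfrac\Lambda2|z|^2-\Lambda|z||w|+\tfrac\beta4|w|^2,
\]
and the lower bound follows. Since $W\cap E=\{\zero\}$, there is $w\in W$ with $z+w\in E$. It satisfies $\beta|w|^2\leq\ip{Aw}{w}\leq\|A\||Qw|^2=\|A\||Qz|^2$. So $z+w\in U$ for small $z$, and $f(z+w)\leq0$ by \eqref{eq:cone}.
\end{proof}

Here is our first main result.

\begin{thm}\label{thm:main}
(Fast convergence of Algorithm \ref{alg:pang}) Suppose that Assumption \ref{ass:smooth} and one of the following hold:
\begin{enumerate}
\item[(a)] the triples in step 1 obey the gradient rule;
\item[(b)] $\bar\mu-\mu<\lambda$;
\item[(c)] step 2 is replaced by any choice of $(n-m)$-dimensional subspaces $W_i$ on which $A\geq\beta$, for a fixed $\beta>0$.
\end{enumerate}
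Then for small neighborhoods and all $l_0<0$ sufficiently near $0$, every step of the algorithm can be carried out. There is a constant $C$ such that, however the remaining choices are made,
\begin{equation}\label{eq:rate}
|z_i|\leq C\,\omega\big(C\sqrt{|l_i|}\big)\sqrt{|l_i|},\qquad-C\,\omega\big(C\sqrt{|l_i|}\big)^2|l_i|\leq l_{i+1}\leq0.
\end{equation}
Either the algorithm stops with $l_i=0$ and $z_i=\zero$, or $l_i\to0$ Q-superlinearly and $z_i\to\zero$ R-superlinearly. If $\omega(t)=O(t^\alpha)$, then $|l_{i+1}|=O(|l_i|^{1+\alpha})$.
\end{thm}

\begin{proof}
Consider one iteration along any sequence of levels $l\nearrow0$, with any permitted choices. We claim that eventually $A\geq\beta$ on $W$, with $\beta>0$ independent of the sequence and of the neighborhoods. There is nothing to prove in case (c), or if $m=n$.

In case (a), Proposition \ref{prop:rule} gives $\ip{A^{-1}d}{d}\to-1/\mu$, and Lemma \ref{lem:W} applies. In case (b) we argue as in the usual proof of the Kantorovich inequality. Every eigenvalue $s$ of $A$ satisfies $(s-\lambda)(s+\bar\mu)/s\geq0$, that is, $\lambda\bar\mu/s\leq s+\bar\mu-\lambda$. By \eqref{eq:d},
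\[
\lambda\bar\mu\ip{A^{-1}d}{d}\leq\ip{Ad}{d}+\bar\mu-\lambda\to\bar\mu-\mu-\lambda<0,
\]
and Lemma \ref{lem:W} applies again. This proves the claim.

Take $R$ so small that also $\omega(R)\leq\beta/2$. In the original coordinates, Proposition \ref{prop:mid} bounds $|z|$ by a constant times $\omega(4\rho)\rho$, where $\rho=\sqrt{2|l|/\mu}$. With Lemma \ref{lem:level}, this gives \eqref{eq:rate} eventually, with a constant independent of the sequence. Since the sequence was arbitrary, there is $\epsilon>0$ such that the iteration is defined and satisfies \eqref{eq:rate} whenever $-\epsilon<l_i<0$.

Reduce $\epsilon$ so that $C\omega(C\sqrt\epsilon)^2\leq\frac12$. The levels then stay in $(-\epsilon,0]$ and tend to $0$, and \eqref{eq:rate} gives the stated rates. If some $l_i$ equals $0$, then $D(0)=0$ is attained by $E$. By Lemma \ref{lem:local}, every optimal slice is then $\{\zero\}$, and the algorithm stops at $\zero$.
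\end{proof}

Case (a) contains the superlinear part of \cite[Theorem 7.10]{P10}. Case (c) strengthens its other part, which asserts linear convergence when an approximate subspace is supplied. The next two examples show that the condition in (b) and the order $1+\alpha$ are best possible. The first builds on the tilted plane of \cite[Example 6.4]{P10}, which is used there against a simpler algorithm.

\begin{example}\label{exa:fail}
(Arbitrary ties can destroy convergence) Let $A$ be any invertible symmetric matrix with $\bar\mu-\mu\geq\lambda$. Let $e$, $e_-$, $e_+$ be unit eigenvectors for $-\mu$, $-\bar\mu$, $\lambda$. Choose an orthonormal basis $d,d'$ of the span of $e_-$ and $e_+$ with $\ip{Ad}{d}=-\mu$. Taking the trace on this plane gives $\ip{Ad'}{d'}=\lambda-\bar\mu+\mu\leq0$. Put
\[
f(x)=\tfrac12\ip{Ax}{x}-\ip{x}{d'}^4,\qquad E'=E\cap e_-^\perp,\qquad S_0=E'+\R d.
\]
On $S_0$ we have $f(x)\leq-\frac\mu2|x|^2$, with equality on $\R d$. So $\pm\rho d$ is a diametral pair of $\Sigma(S_0,l)$.

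For small $u\in F$ we have $f(u+te)\geq-\frac\mu2t^2$. By Lemma \ref{lem:slices}, for $l$ near $0$ the slice of an optimal subspace \eqref{eq:graph} therefore contains $c\pm\rho(e+Le)$. Hence $D(l)\geq2\rho$, and $(S_0,\rho d,-\rho d)$ is an optimizing triple.

If this triple is chosen, then $z=\zero$ and $W$ is an $(n-m)$-dimensional subspace of $d^\perp$. It meets the $m$-dimensional subspace $N=E'+\R d'$ of $d^\perp$ in at least a line. Since $f<0$ on $N\setminus\{\zero\}$, the next level is at most
\[
\max\{f(x)\mid x\in N,\ |x|=r\}<0,
\]
however close $l$ was to $0$. With these choices the levels cannot converge to the critical value.
\end{example}

\begin{example}\label{exa:order}
(The order is sharp) Let $0<\alpha\leq1$, let $E\subset\R^n$ have dimension $m$, and let $e\in E$ be a unit vector. For small $v\in E$, let $\psi(v)$ be the small root $t\geq0$ of $t-|v-t^{1+\alpha}e|$, a function that is strictly increasing for small $t$. Put
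\[
f(x)=|Qx|^2-\psi(Px)^2.
\]
By the implicit function theorem, $\psi(su)=s\chi(s^\alpha,u)$ for unit vectors $u$ and small $s\geq0$, where $\chi$ is smooth and $\chi(0,u)=1$. Hence $f$ is $\mathcal C^2$, with $A=2Q-2P$ and $\omega(t)=O(t^\alpha)$. For $\alpha=1$ it is analytic, since $\psi^2$ solves $|v-\psi^2e|^2=\psi^2$.

Here $\rho=\sqrt{|l|}$, and $\Sigma(E,l)$ is the ball in $E$ of center $\rho^{1+\alpha}e$ and radius $\rho$. For $l$ near $0$, the slice of an optimal subspace \eqref{eq:graph} contains $c+v+Lv$ for all $v$ in this ball. This forces $L=0$, and then $c=\zero$ by \eqref{eq:prolong}. So $E$ is the only optimal subspace, and $z=\rho^{1+\alpha}e$. The nearest points in step 2 lie in $E$, because $P$ decreases both $f$ and the distance to $z$. Therefore $W=F$, and every run satisfies
\[
l_{i+1}=-\psi(z_i)^2=-(1+o(1))|l_i|^{1+\alpha}.
\]
For $m\geq2$ the uniqueness hypothesis of \cite{P10} fails at every one of these levels.
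\end{example}

\section{Degenerate and nonsmooth critical points}\label{sec:degenerate}

We return to a Hilbert space $X$ and analyze Algorithm \ref{alg:mid}. We work either under Assumption \ref{ass:hom} or under the following one.

\begin{assumption}\label{ass:minimax}
(Local minimax point) Near $\zero$, the function $f$ is $\mathcal C^2$ with uniformly continuous Hessian, and $\zero$ is a critical point of Morse index $m$, where $1\leq m<\infty$. With $E$ the negative spectral subspace of $A=\nabla^2f(\zero)$,
\begin{equation}\label{eq:minimax}
f(x)\geq0\quad\text{for all $x$ near $\zero$ such that }P\nabla f(x)=\zero.
\end{equation}
\end{assumption}

Uniform continuity is automatic in $\R^n$. Condition \eqref{eq:minimax} says that $\zero$ locally minimizes the function $u\mapsto\max_vf(u+v)$ on $F$, where $v$ runs over a small ball in $E$. This is the reduced function of the classical saddle point reduction \cite{Am79}; compare also the local minimax points of \cite{JNJ20}. The minimum may be nonisolated or infinitely flat.

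In particular, \eqref{eq:minimax} holds at every Morse--Bott critical point in $\R^n$. Indeed, write $x=x_0+w$ with $x_0$ on the critical manifold and $w\perp\ker A$. Then $P\nabla f(x)=\zero$ gives $Pw=o(|w|)$, and so $f(x)=\frac12\ip{Aw}{w}+o(|w|^2)\geq0$.

\begin{example}\label{exa:curved}
(The update of the level must change) Let $f(u,v)=u^6-(v-u^2)^2$ on $\R^2$. The origin is an isolated critical point of Morse index $1$, and \eqref{eq:minimax} holds because $f(u,u^2)=u^6$. On every line through the origin, $f$ takes negative values arbitrarily near the origin. By compactness there is $\epsilon>0$ such that every line passing close enough to the origin contains a point of $U$ with $f\leq-\epsilon$. So step 3 of Algorithm \ref{alg:pang} gives $l_{i+1}\leq-\epsilon$ whenever $z_i$ is near $\zero$, for any choice of $W_i$.
\end{example}

We must also exclude subspaces that run along the kernel of $A$. For $f(u,v)=-v^2$, for example, the lines $v=v_0$ with $v_0^2>|l|$ have empty slices. Under Assumption \ref{ass:minimax} we therefore fix $\nu>0$ and any nonempty family $\mathcal V$ of $m$-dimensional subspaces on which $A\leq-2\nu$. In \eqref{eq:sub} we take
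\begin{equation}\label{eq:family}
\mathcal S=\{s+V\mid s\in U',\ V\in\mathcal V\}.
\end{equation}
The family $\mathcal V$ may contain all such subspaces, or just one rough estimate of $E$. If it consists of one line, the diameter of a slice is the parallel distance of \cite{BP12}.

Put $\Lambda=\|A\|+\nu$ and $K=\Lambda/\nu\geq1$. Choose $R$ so that on $\B(R)$ the Hessian is uniformly continuous, $\|\nabla^2f-A\|\leq\nu$, and \eqref{eq:minimax} holds. Take $\kappa_0=1/(18K)$. Throughout $\B(R)$ we then have $\|\nabla^2f\|\leq\Lambda$, and $\nabla^2f\leq-\nu$ on each $V\in\mathcal V$.

\begin{lem}\label{lem:top}
(The top of a slice) Suppose Assumption \ref{ass:minimax} holds. Let $S=s+V$ with $V\in\mathcal V$ and $|s|\leq3\kappa_0r$. Then $f$ has a unique maximizer $b$ on $S\cap\B(R)$, it satisfies $|b|\leq r/2$, and $M(S):=f(b)\geq0$. If $|s|\leq\kappa_0r$, then
\begin{equation}\label{eq:grad}
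|\nabla f(b)|^2\leq2\Lambda(1+K)M(S).
\end{equation}
\end{lem}

\begin{proof}
On the compact convex set $S\cap\B(R)$ the function $f$ is strictly concave, and
\[
f(s+w)\leq f(s)+\Lambda|s||w|-\tfrac\nu2|w|^2.
\]
So the maximizer is unique, and $|b|\leq(1+2K)|s|\leq r/2$.

For $w\in V$ we have $2\nu|w|^2\leq-\ip{Aw}{w}\leq-\ip{PAw}{w}$, because $A\geq0$ on $F$. Hence $PA:V\to E$ has an inverse $T$ with $\|T\|\leq1/(2\nu)$. Consider
\[
\Phi(w)=w-TP\nabla f(s+w),\qquad w\in V\cap\B(K|s|).
\]
Its derivative $TP(A-\nabla^2f(s+w))$ has norm at most $\frac12$, and $|\Phi(\zero)|\leq\frac12K|s|$. So $\Phi$ is a contraction of this ball into itself. At its fixed point, $P\nabla f(s+w)=\zero$. By \eqref{eq:minimax}, $M(S)\geq f(s+w)\geq0$.

Now let $|s|\leq\kappa_0r$, and put $\xi=\nabla f(b)$ and $t=1/(\Lambda(1+K))$. Then $\xi\perp V$ and $|t\xi|\leq|b|/(1+K)\leq2|s|$. So what we have proved applies to $S-t\xi$. Writing its maximizer as $b-t\xi+v$ with $v\in V$, we obtain
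\begin{align*}
0\leq f(b-t\xi+v)&\leq M(S)-t|\xi|^2+\tfrac12\big(\Lambda t^2|\xi|^2+2\Lambda t|\xi||v|-\nu|v|^2\big)\\
&\leq M(S)-t|\xi|^2+\tfrac12\Lambda(1+K)t^2|\xi|^2=M(S)-\tfrac t2|\xi|^2.
\end{align*}
This is \eqref{eq:grad}.
\end{proof}

\begin{prop}\label{prop:value}
(The value at the midpoint) Suppose that Assumption \ref{ass:hom} holds, or that Assumption \ref{ass:minimax} holds and $\mathcal S$ is given by \eqref{eq:family}. Then for small neighborhoods:
\begin{enumerate}
\item $D(t)>0$ if and only if $t<0$.
\item As $l\nearrow0$ and $\eta\to0$, the midpoints of $\eta$-optimal triples satisfy $f(z)=o(|l|)$, uniformly in the choice of triple. Moreover $|z|=o(|l|^{1/p})$ under Assumption \ref{ass:hom}, and $|\nabla f(z)|=o(|l|^{1/2})$ under Assumption \ref{ass:minimax}.
\end{enumerate}
\end{prop}

\begin{proof}
Under Assumption \ref{ass:hom}, \eqref{eq:cone} gives $\Sigma(E,t)\subset\{\zero\}$ for $t\geq0$. The function $D$ is nonincreasing, and positive just below $0$ by Lemma \ref{lem:slices}. This proves (1). The same lemma gives $|z|=o(\rho)$, and so $f(z)=O(|z|^p)=o(|l|)$.

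Now suppose Assumption \ref{ass:minimax} holds. Each $V\in\mathcal V$ belongs to $\mathcal S$, with maximizer $\zero$ and $M(V)=0$. So $D(t)=0$ for $t\geq0$. For $l<0$ and $S\in\mathcal S$ with maximizer $b$, put $\tau=M(S)+|l|\geq|l|$. Expanding $f$ about $b$ gives
\begin{equation}\label{eq:balls}
S\cap\B\big(b,\min\{r/2,\sqrt{2\tau/\Lambda}\}\big)\subset\Sigma(S,l)\subset\B\big(b,\sqrt{2\tau/\nu}\big).
\end{equation}
The first inclusion completes the proof of (1). The second, applied to $V$, gives $D(l)=O(|l|^{1/2})$. The first then shows that $\tau=O(|l|)$ for the triples in (2).

Let $\zeta(S)\in[\nu,\Lambda]$ be the minimum of $-\ip{\nabla^2f(b)w}{w}$ over unit vectors $w\in\lin(S)$, attained at $w_0$. Put $\varrho=\sqrt{2\tau/\zeta(S)}$. By uniform continuity of the Hessian,
\[
f(b+w)=M(S)+\tfrac12\ip{\nabla^2f(b)w}{w}+o(|w|^2)\quad\text{for }w\in\lin(S),
\]
uniformly in $S\in\mathcal S$. In view of \eqref{eq:balls}, as $\tau\to0$ the slice lies in $\B(b,(1+o(1))\varrho)$ and contains $b\pm(1-o(1))\varrho w_0$. Thus, uniformly in $S$,
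\begin{equation}\label{eq:diam}
\big(\diam\Sigma(S,l)\big)^2=(1+o(1))\,\frac{8(M(S)+|l|)}{\zeta(S)}.
\end{equation}

The curvature $\zeta(S)$ need not have a limit as $M(S)\to0$, so we compare with
\[
\zeta^*=\lim_{t\searrow0}\,\sup\{\zeta(S)\mid S\in\mathcal S,\ M(S)\leq t\}.
\]
For each $l<0$ there is $S'\in\mathcal S$ with $M(S')\leq l^2$ and $\zeta(S')\geq\zeta^*-|l|$. By \eqref{eq:diam}, $D(l)^2\leq(1+o(1))8|l|/\zeta^*$. On the other hand, the subspace $S$ of an $\eta$-optimal triple has $M(S)\to0$, so $\zeta(S)\leq\zeta^*+o(1)$. Using \eqref{eq:diam} again, we find
\[
M(S)+|l|\leq(1+o(1))|l|.
\]
Hence $M(S)=o(|l|)$. Finally, $|x-y|=(2+o(1))\varrho$, so
\[
4|z-b|^2=2|x-b|^2+2|y-b|^2-|x-y|^2=o(|l|).
\]
Therefore $|f(z)|\leq M(S)+\frac\Lambda2|z-b|^2=o(|l|)$. By \eqref{eq:grad}, $|\nabla f(z)|\leq|\nabla f(b)|+\Lambda|z-b|=o(|l|^{1/2})$.
\end{proof}

We recall the inequality of \L ojasiewicz \cite{Loj59}. If $\phi$ is real analytic on an open set $\Omega\subset\R^n$ and its zero set $Z$ is nonempty, then for each compact subset of $\Omega$ there are $C,\gamma>0$ such that $\operatorname{dist}(x,Z)\leq C|\phi(x)|^\gamma$ on that subset. We can now prove our second main result.

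\begin{thm}\label{thm:degenerate}
(Fast convergence of Algorithm \ref{alg:mid}) Suppose that Assumption \ref{ass:hom} holds, or that Assumption \ref{ass:minimax} holds and $\mathcal S$ is given by \eqref{eq:family}. For small neighborhoods there is $\epsilon>0$ with the following property. If $-\epsilon<l_0<0$, $0<\eta_i\leq\epsilon$ and $\eta_i\to0$, then the algorithm is well defined, and for every choice of triples the levels $l_i$ increase Q-superlinearly to the critical value $0$. The first $N$ iterations use \eqref{eq:sub} at no more than $2N+1$ levels. Furthermore:
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:hom}, $z_i\to\zero$ R-superlinearly.
\item[(b)] Under Assumption \ref{ass:minimax}, $\nabla f(z_i)\to\zero$ R-superlinearly. If also $X=\R^n$ and $f$ is real analytic, then the distance from $z_i$ to the critical set tends to $0$ R-superlinearly.
\end{enumerate}
Conversely, suppose that $E\in\mathcal V$ and that Assumption \ref{ass:minimax} holds except that \eqref{eq:minimax} fails. Then for small neighborhoods the levels cannot converge to $0$.
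\end{thm}

\begin{proof}
Put $\epsilon_i=|f(z_i)|/|l_i|$ and $\vartheta_i=\theta_{k_i}$. By Proposition \ref{prop:value}, we can choose $\epsilon$ so that $\epsilon_i\leq\frac14$ whenever $-\epsilon<l_i<0$ and $\eta_i\leq\epsilon$. If $\theta_k\geq\epsilon_i$, then the trial level satisfies
\[
t\leq\big((1-\theta_k)\epsilon_i-\theta_k\big)|l_i|\leq-\theta_k^2|l_i|<0,
\]
so $D(t)>0$. The search in step 2 therefore succeeds, at the latest when $k=0$. An accepted level is negative by Proposition \ref{prop:value}(1), and
\begin{equation}\label{eq:ratio}
|l_{i+1}|\leq(\vartheta_i+\epsilon_i)|l_i|\leq\tfrac34|l_i|.
\end{equation}
By induction the algorithm is well defined and $l_i\nearrow0$. Proposition \ref{prop:value}(2) then gives $\epsilon_i\to0$.

If the first trial of iteration $i$ is accepted, then $\vartheta_i=\vartheta_{i-1}^2$. Otherwise the trial with $\theta_{k_i+1}=\vartheta_i^2$ was rejected, so $\vartheta_i^2<\epsilon_i$. Hence
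\[
\vartheta_i\leq\max\{\vartheta_{i-1}^2,\sqrt{\epsilon_i}\}.
\]
Since $\vartheta_i\leq\frac12$, this forces $\vartheta_i\to0$, and \eqref{eq:ratio} gives Q-superlinear convergence. Iteration $i$ tests $k_{i-1}+2-k_i$ levels, the last of which is $l_{i+1}$. Over $N$ iterations these numbers add up to $2N-k_{N-1}\leq2N$, and $l_0$ accounts for one more level.

Every positive power of $|l_i|$ tends to $0$ Q-superlinearly. So (a) and the first part of (b) follow from Proposition \ref{prop:value}(2). The second part of (b) follows by applying the \L ojasiewicz inequality to $\phi=|\nabla f|^2$ on $\B(R)$.

For the converse, there is $x\in U'$ with $P\nabla f(x)=\zero$ and $f(x)<0$. By concavity, $x$ maximizes $f$ on $(x+E)\cap\B(R)$. So $D(t)=0$ for all $t>f(x)$, and no such level is ever accepted.
\end{proof}

At an isolated critical point of an analytic function, such as that of Example \ref{exa:curved}, part (b) gives R-superlinear convergence of $z_i$ to the point itself.

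\section{Conclusion and open questions}

The uniqueness hypothesis in Pang's theorem can be deleted outright exactly when $\bar\mu-\mu<\lambda$, and it can always be replaced by the gradient rule. The same subproblem, with a safeguarded update of the level, gives superlinear convergence to the critical value without nondegeneracy or finite dimensionality. The following questions remain.
\begin{itemize}
\item How many evaluations of $f$ and $\nabla f$ are needed to find an $\eta$-optimal triple, starting from the previous one?
\item When the critical point is not isolated, can the triples in Algorithm \ref{alg:mid} be selected by a simple rule so that the midpoints converge to one point?
\item Is there a superlinear level set method when the model $h$ in Assumption \ref{ass:hom} is positively homogeneous but not even?
\end{itemize}

\end{document}
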